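# A Short Proof of Privacy for Secure Aggregation in Clustered Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sami and Güler gave three protocols with which a single server can aggregate gradients cluster by cluster. Their main theorem states that the server, together with up to $T$ users, learns nothing more about the remaining gradients and cluster identities. It is proved by three long entropy computations. We replace these by one interpolation lemma and one change of the honest users' randomness, which turns an execution on one input into an execution on any other input with the same aggregates, without altering what the adversaries see. The proof covers all three protocols, all input distributions, all coalitions of at most $T$ users, and all dropout patterns. We also make explicit a condition on the public parameters that the original proof uses, and show that the theorem fails without it.**

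***Index Terms*—Clustered federated learning, secure aggregation, information-theoretic privacy, secret sharing.**

## I. Introduction

In federated learning (FL), users train a model together by sending gradients to a server in place of their data [2]. When their data come from several different distributions, clustered FL assigns each user to a cluster and trains one model per cluster [3]. Gradients carry information about the data, so secure aggregation (SA) is used to show the server only their sum [4]. In clustered FL, a user's cluster identity needs protection as well.

Sami and Güler [1] designed three single-server SA protocols for this setting, called CSGS, CMGA, and SAMC. Their main result [1, Theorem 4] is that all three are information-theoretically private. The proof [1, Appendix B, (44)–(112)] treats the protocols separately. For each one, it writes the leakage as a difference of two conditional entropies, evaluates one, bounds the other, and finds that the two values cancel. This suggests a question:

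- *Can privacy be established without working out the distribution, or the entropy, of any message?*

We show that it can. The contributions are the following.

- We give a short, self-contained proof of the privacy theorem for the three unmodified protocols (Theorem 1). It uses one explicit bijection between executions.
- We identify the public parameters for which the theorem holds. The proof in [1] takes two matrices to be invertible, but they are singular for some of the parameters that the server may draw. Theorem 1 states this condition as a hypothesis, and Theorem 2 shows that it cannot be removed.

## II. Related Works

Practical SA goes back to [4]. Information-theoretic protocols that tolerate dropouts are developed in [5]–[7], where privacy is verified by manipulating information measures, as in [1]. Reference [8] hides cluster identities with a different construction, which needs a key distribution center. We know of no proof of [1, Theorem 4] other than the original one.

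The protocols of [1] use packed polynomial sharing [9], [10], masking of a product by a sharing of zero [11], and a variant of Vandermonde randomness extraction [12]. Our proof techniques also come from secure multi-party computation. Changing a secret by adding a sharing that vanishes on the coalition is the textbook privacy argument for linear secret sharing [13]. Reference [14] formulates passive security as a comparison of two executions with the same output.

The closest argument is that of Kim, Pham, Kruglik, and Kiah [15, Section V-A], for a different protocol. They use a linear lift like the one in Lemma 1, and absorb the change in a product into its mask. We claim neither idea as new. Their proof first determines the conditional distribution of the extracted masks, and ends with a simulator that corrects the output shares. Both steps are avoided here, since we shift the users' own polynomials before extraction and compare two real executions.

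**Organization.** Section III states the problem and Section IV recalls the protocols. Section V contains the main theorem and its proof. Section VI discusses the public parameters, and Section VII concludes. We write $[N]=\{1,\ldots,N\}$. All arithmetic is over $\mathbb F_q$, and polynomials may have vector coefficients.

## III. Problem Formulation

**Clustered FL.** As in [1, Theorem 4], we consider one training iteration. User $i\in[N]$ holds a gradient $\mathbf g_i\in\mathbb F_q^d$ and a cluster identity $c_i\in[K]$. The input $W=(\mathbf g_i,c_i)_{i\in[N]}$ has an arbitrary distribution and is independent of the randomness of the protocol.

Each gradient is cut into $L$ shards $\mathbf g_{i1},\ldots,\mathbf g_{iL}\in\mathbb F_q^{d/L}$. We arrange the input of user $i$ in three $K\times L$ arrays,

$$B_i(k,l)=\mathbb 1[c_i=k],\qquad G_i(k,l)=\mathbf g_{il},\qquad S_i(k,l)=B_i(k,l)\,G_i(k,l). \tag{1}$$

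Let $\mathcal U_1\supseteq\mathcal U_2$ be the sets of users that survive the first and second online rounds. The server is to learn

$$S=\sum_{i\in\mathcal U_1}S_i, \tag{2}$$

whose $k$th row is the aggregate gradient of cluster $k$.

**Threat model.** The server colludes with a set $\mathcal T$ of at most $T$ users, and $\mathcal H=[N]\setminus\mathcal T$ is the set of honest users. Everyone follows the protocol, and the links between users are private. The sets $\mathcal T,\mathcal U_1,\mathcal U_2$ are arbitrary and fixed. Let $\mathcal G_{\mathcal T}$ be the randomness generated by the users in $\mathcal T$. Let $\mathcal M_{\mathcal T}$ be all messages received by these users or by the server, including late messages from dropped users.

**Information-theoretic secure aggregation.** The adversaries are entitled to know $Z=\big(S,(\mathbf g_i,c_i)_{i\in\mathcal T}\big)$. The privacy requirement [1, (40)] is

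$$I\big((\mathbf g_i,c_i)_{i\in\mathcal H};\,\mathcal M_{\mathcal T}\,\big|\,Z,\mathcal G_{\mathcal T}\big)=0. \tag{3}$$

## IV. Clustered Secure Aggregation

We describe the protocols of [1] in terms of the polynomials that the users sample. Put $M=KL$, and identify $M$-tuples with $K\times L$ arrays by $(k,l)\leftrightarrow(k-1)L+l$. All three protocols use distinct public points $\alpha_1,\ldots,\alpha_N$. SAMC also uses points $\beta_1,\ldots,\beta_{M+T}$ and $\lambda_1,\ldots,\lambda_{N-T}$, distinct from one another and from the $\alpha_j$.

The *payload* of a polynomial $p$ is the array

$$\pi(p)=\begin{cases}\text{the coefficients of }1,x,\ldots,x^{M-1}\text{ in }p & \text{in CSGS and CMGA},\\ \big(p(\beta_1),\ldots,p(\beta_M)\big) & \text{in SAMC}.\end{cases} \tag{4}$$

The protocols share one pattern. Each user samples one or three polynomials, all independently, and sends their values at $\alpha_j$ to user $j$. In CMGA and SAMC, each user also releases a masked input. Finally, each user $j\in\mathcal U_2$ computes the value $F(\alpha_j)$ of a polynomial $F$ and sends it to the server. The division into offline and online phases plays no role in (3).

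### A. Clustered Secret Gradient Sharing (CSGS)

User $i$ samples $f_i$, with coefficients in $\mathbb F_q^{d/L}$, uniformly among the polynomials of degree less than $M+T$ with payload $S_i$. The final polynomial is

$$F=\sum_{i\in\mathcal U_1}f_i. \tag{5}$$

This is [1, (9)–(12)]. From $M+T$ values of $F$, the server recovers $\pi(F)=S$.

### B. Clustered Masked Gradient Aggregation (CMGA)

User $i$ samples $f_i$ as in CSGS, but with no constraint on the payload, and sends

$$X_i=S_i+\pi(f_i) \tag{6}$$

to the server. The final polynomial is again (5). This is [1, (15)–(19)]. From $M+T$ values of $F$, the server recovers $\sum_{i\in\mathcal U_1}X_i-\pi(F)=S$.

### C. Secure Aggregation with Masked Clusters (SAMC)

User $i$ samples three polynomials, each uniformly from a vector space:

- $f_i$ has coefficients in $\mathbb F_q^{d/L}$, degree less than $M+T$, and a payload that does not depend on $k$;
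- $h_i$ has coefficients in $\mathbb F_q$, degree less than $M+T$, and a payload that does not depend on $l$;
- $v_i$ has coefficients in $\mathbb F_q^{d/(L(N-T))}$, degree at most $2(M+T-1)$, and payload zero.

These are the polynomials of [1, (23), (25), (27)], where they are sampled through their values at interpolation points. User $i$ broadcasts the arrays

$$X_i=G_i-\pi(f_i),\qquad Y_i=B_i-\pi(h_i), \tag{7}$$

sending just one row of $X_i$ and one column of $Y_i$, since the rest are copies.

For an array $A$, let $\widehat A$ be the polynomial of degree less than $M+T$ that has payload $A$ and vanishes at $\beta_{M+1},\ldots,\beta_{M+T}$. Then

$$\psi_i=\widehat X_i+f_i,\qquad \phi_i=\widehat Y_i+h_i,\qquad Q=\sum_{i\in\mathcal U_1}\phi_i\psi_i \tag{8}$$

have payloads $G_i$, $B_i$, and $S$, respectively. Split vectors of length $d/L$ into $N-T$ equal blocks, and denote the $m$th block by a superscript $(m)$. The final polynomial is given by

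$$F^{(m)}=Q^{(m)}-\sum_{i\in[N]}\lambda_m^{i-1}v_i,\qquad m\in[N-T]. \tag{9}$$

This is [1, (29)–(38)]. From $2(M+T)-1$ values of $F$, the server recovers $\pi(F)=S$.

## V. Theoretical Analysis

Call the public parameters *nondegenerate for $\mathcal T$* if

$$\alpha_t\neq0\ \text{ for all }t\in\mathcal T\qquad\text{(CSGS and CMGA)}, \tag{10}$$

$$\big(\lambda_m^{i-1}\big)_{m\in[N-T],\,i\in\mathcal H}\ \text{ has rank }N-T\qquad\text{(SAMC)}. \tag{11}$$

The proof in [1] is written for $\mathcal T=[T]$. In that case, (10) and (11) say exactly that the matrices $\mathbf A$ and $\mathbf B$ of [1, (54), (104)] are invertible, as that proof requires.

**Theorem 1** (Information-theoretic privacy, [1, Theorem 4]). *Let $|\mathcal T|\le T$, and fix public parameters that are nondegenerate for $\mathcal T$. Then CSGS, CMGA, and SAMC satisfy (3) for every input distribution and all $\mathcal U_2\subseteq\mathcal U_1\subseteq[N]$.*

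We need one fact: a payload can be changed without changing the adversaries' shares.

**Lemma 1.** *Let $|\mathcal T|\le T$, and in CSGS and CMGA assume (10). There is a linear map $E$ from arrays to polynomials of degree less than $M+T$ such that $E(A)$ has payload $A$ and vanishes at $\alpha_t$ for all $t\in\mathcal T$.*

*Proof.* Work one coordinate at a time. A polynomial with payload zero is divisible by $x^M$ in CSGS and CMGA, and by $\prod_{m\le M}(x-\beta_m)$ in SAMC. No $\alpha_t$ with $t\in\mathcal T$ is a root of this divisor. Hence the linear map $p\mapsto\big(\pi(p),(p(\alpha_t))_{t\in\mathcal T}\big)$ is injective on polynomials of degree less than $M+|\mathcal T|$, and therefore bijective by dimension. Let $E(A)$ be the preimage of $(A,0)$. ∎

*Proof of Theorem 1.* Let the *view* $V$ consist of:

1. the polynomials sampled by the users in $\mathcal T$;
2. the values of all sampled polynomials at $\alpha_t$, for $t\in\mathcal T$;
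3. all masked inputs $X_i$ and $Y_i$, where present;
4. the entire polynomial $F$.

The view determines $(\mathcal M_{\mathcal T},\mathcal G_{\mathcal T})$, whichever messages arrive.

Fix two inputs $w,w'$ with the same value of $Z$. Primes refer to $w'$, and we write $\Delta S_i=S_i'-S_i$, and likewise $\Delta G_i$ and $\Delta B_i$. These differences vanish for $i\in\mathcal T$, and $\sum_{i\in\mathcal U_1}\Delta S_i=0$. We give a bijection, from the possible choices of polynomials under $w$ to those under $w'$, that preserves $V$.

*(CSGS and CMGA)* For every $i$, set

$$f_i'=f_i\pm E(\Delta S_i), \tag{12}$$

with $+$ in CSGS and $-$ in CMGA. In CSGS, this translation carries the polynomials with payload $S_i$ onto those with payload $S_i'$. In CMGA, it permutes all the polynomials and gives $X_i'=X_i$ by (6). Items 1 and 2 are unchanged by Lemma 1. So is item 4, since

$$F'-F=\pm E\Big(\sum_{i\in\mathcal U_1}\Delta S_i\Big)=0.$$

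*(SAMC)* For every $i$, set

$$f_i'=f_i+E(\Delta G_i),\qquad h_i'=h_i+E(\Delta B_i). \tag{13}$$

These lie in the required spaces, because $\Delta G_i$ does not depend on $k$ and $\Delta B_i$ does not depend on $l$. By (7), $X_i'=X_i$ and $Y_i'=Y_i$. By (8), the values of $\psi_i$ and $\phi_i$ at $\alpha_t$, $t\in\mathcal T$, are then unchanged, so $R=Q'-Q$ vanishes at these points. Also, $R$ has degree at most $2(M+T-1)$ and payload $S'-S=0$. Each block of $R$ therefore lies in the space from which the $v_i$ are drawn.

Let $(\rho_{im})$ be a right inverse of the matrix in (11), extended by $\rho_{im}=0$ for $i\in\mathcal T$, and set

$$v_i'=v_i+\sum_{m\in[N-T]}\rho_{im}R^{(m)}. \tag{14}$$

Then $\sum_i\lambda_m^{i-1}(v_i'-v_i)=R^{(m)}$ for each $m$, so $F'=F$ by (9). Every polynomial added in (13) or (14) is zero for $i\in\mathcal T$ and vanishes at each $\alpha_t$, $t\in\mathcal T$, so items 1 and 2 are unchanged too. The map is a bijection: (13) is a fixed translation of $(f_i,h_i)_i$, and for each value of $(f_i,h_i)_i$, (14) is a fixed translation of $(v_i)_i$.

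*(Conclusion)* The polynomials are sampled uniformly, so in each protocol $V$ has the same distribution under $w$ and $w'$. Thus its distribution given $W$ depends only on $Z$, that is, $I(W;V\mid Z)=0$. By the chain rule and data processing, the left side of (3) is at most

$$I(W;\mathcal M_{\mathcal T},\mathcal G_{\mathcal T}\mid Z)\le I(W;V\mid Z)=0. \qquad∎$$

The next result is not used in the proof above. It shows that assuming nondegeneracy loses nothing.

**Theorem 2** (Necessity). *Let $T\geq1$ and $N\ge T+2$, and suppose that $N$ values suffice to interpolate $F$. If the public parameters are degenerate for a set $\mathcal T$ of size $T$, then (3) fails for $\mathcal U_1=\mathcal U_2=[N]$ and some input distribution.*

*Proof.* See the Appendix. ∎

**Remark 1.** *Conditions (10) and (11) pass from a coalition to its subsets. So, in the range of Theorem 2, a protocol is private against all coalitions of at most $T$ users if and only if its parameters are nondegenerate for all of them. Theorem 1 thus covers every choice of parameters for which the guarantee of [1, Theorem 4] is true.*

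## VI. Discussion

**Degenerate parameters occur.** In [1], the public points are drawn uniformly without replacement from all of $\mathbb F_q$, so (10) fails with probability $|\mathcal T|/q$. Condition (11) can fail even for nonzero points, and it depends on the coalition. For example, take $N=3$, $T=K=L=1$, and $\lambda_2=-\lambda_1$. Then (11) holds for $\mathcal T=\{1\}$, but for $\mathcal T=\{2\}$ both rows of the matrix equal $(1,\lambda_1^2)$.

With random public parameters, the left side of (3) is the average of its values for fixed parameters. By Theorem 2, it can therefore be positive under the unrestricted draw.

**They are rare in large fields.** For a fixed $\mathcal T$, condition (11) fails with probability at most $N^2/(q-N)$. To see this, keep $N-T$ columns of the matrix, in increasing order. If the $(m-1)$th leading principal minor is nonzero, then the $m$th is a nonzero polynomial in $\lambda_m$ of degree less than $N$. Given $\lambda_1,\ldots,\lambda_{m-1}$, the point $\lambda_m$ is uniform on more than $q-N$ values. A union bound over $m$ gives the claim. By Theorem 1, the leakage of each protocol under the unrestricted draw is at most $H(W\mid Z)$ times the probability of degeneracy.

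**They can be avoided.** Let $q>N$. For CSGS and CMGA, choose nonzero $\alpha_j$. For SAMC, choose $\lambda_m=\gamma^{m-1}$, where $\gamma$ generates $\mathbb F_q^\times$, and take the other points from the rest of the field. Then $\lambda_m^{i-1}=(\gamma^{i-1})^{m-1}$, so any $N-T$ columns form a Vandermonde matrix with distinct nodes. With these choices, (3) holds for all coalitions of at most $T$ users, at no extra communication cost.

## VII. Conclusions

The privacy of CSGS, CMGA, and SAMC has a single explanation. A change of the honest inputs that preserves the cluster aggregates can be absorbed into polynomials that vanish at the adversaries' points. In the two linear protocols these changes cancel in the sum, and in SAMC the masks $v_i$ absorb what remains.

## Appendix: Necessity of Nondegeneracy

We prove Theorem 2. Take two honest users $a,b$, a uniform bit $\xi$, and a nonzero vector $\mathbf e\in\mathbb F_q^{d/L}$. Place every user in cluster 1. Let every shard of user $a$ be $\xi\mathbf e$, let every shard of user $b$ be $-\xi\mathbf e$, and let all other gradients be zero. Then $Z$ is constant and $\mathcal G_{\mathcal T}$ is independent of $\xi$, so the left side of (3) equals $I(\xi;\mathcal M_{\mathcal T},\mathcal G_{\mathcal T})$. We show that this is positive.

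**CSGS and CMGA.** Suppose that $\alpha_t=0$ for some $t\in\mathcal T$. Then $f_a(\alpha_t)$ is the first entry of $\pi(f_a)$. The adversaries obtain $\xi\mathbf e$ as $f_a(\alpha_t)$ in CSGS, and as $X_a(1,1)-f_a(\alpha_t)$ in CMGA.

**SAMC.** Since (11) fails, there is a nonzero vector $(\mu_m)$ with $\sum_m\mu_m\lambda_m^{i-1}=0$ for all $i\in\mathcal H$. Let $\ell(\mathbf y)$ be the first coordinate of $\sum_m\mu_m\mathbf y^{(m)}$. This is a nonzero linear functional, which we apply to polynomials coefficientwise. Choose $\mathbf e$ with $\ell(\mathbf e)=1$.

By (9), $\ell(Q)-\ell(F)$ involves only the $v_i$ with $i\in\mathcal T$. The adversaries can interpolate $F$, so they know $\ell(Q)$. By (8), they also know $\psi_i(\alpha_t)$ for all $i\in[N]$ and $t\in\mathcal T$. They can therefore recognize the event

$$\psi_i(\alpha_t)=0\ \text{ for all }i\in[N],\ t\in\mathcal T,\qquad\text{and}\qquad \ell(Q)\neq0. \tag{15}$$

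Suppose that $\xi=0$. The first part of (15) gives each $\psi_i$ a total of $M+T$ roots, so all $\psi_i$ vanish and $Q=0$. Hence (15) is impossible.

Suppose that $\xi=1$. By (7) and (8), the $\psi_i$ and $\phi_i$ are independent, and uniform among the polynomials of degree less than $M+T$ with payloads $G_i$ and $B_i$. Lemma 1 applies, as it does not use (11). Since $T\ge1$, with positive probability $\phi_a\ne\phi_b$ and $\psi_i=E(G_i)$ for all $i$. In that case the first part of (15) holds, and

$$\ell(Q)=(\phi_a-\phi_b)\,\ell\big(E(G_a)\big)\neq0,$$

because the second factor takes the value 1 at $\beta_1$.

The probability of (15) thus depends on $\xi$, so $I(\xi;\mathcal M_{\mathcal T},\mathcal G_{\mathcal T})>0$. ∎
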